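# Differentially Private Recommendation Requires Little More Than Small Belief Updates

Claude

*Autonomous unpublished manuscript*

We study how much a differentially private system can tell its users about a population of independent adopters. Such a system can barely move the belief about any single adopter. We prove that, for posterior means, this is essentially the only restriction. Let adoption statuses be i.i.d. Bernoulli($p$), and take any system, private or not, that never moves the posterior probability of a single status by more than $\epsilon$. For every $\eta\in(0,1)$ there is a purely differentially private system, with parameter $C(p,\eta)\,\epsilon\log^{O(1)}(e/\epsilon)$, that has the same output distribution and moves every posterior mean exactly $1-\eta$ times as far. The bound does not depend on the number of agents, the number of outputs or the network. For payoffs linear in the centered statuses, we deduce a geometric formula for the best private welfare, accurate up to a factor $C(p)\log^{O(1)}(e/\epsilon)$. We make no claim of computational efficiency.

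Categories and Subject Descriptors: K.4.4 [**Computers and Society**]: Electronic Commerce

Additional Key Words and Phrases: differential privacy; information design; recommender system; Bernoulli process

## 1. INTRODUCTION

A platform that knows who has adopted a network good can use this knowledge in many ways:

(1) It can tell each newcomer whether enough of her friends have adopted to justify the cost.

(2) It can announce which of many overlapping communities has the most adopters.

(3) It can assign newcomers to groups, subject to capacity limits, so that they meet as many adopters as possible.

In each case the expected benefit is linear in the private statuses, so the value of the message depends only on the posterior means it induces. In each case, too, a single status may influence many parts of the message, and recipients may compare what they were told.

He and Mu [2014] solved the first problem when each recommendation is protected separately. They found that an $\epsilon$-differentially private recommendation cannot raise the expected fraction of adopting friends above $pe^\epsilon/(1-p+pe^\epsilon)$, whatever the network. The reason is that the posterior probability of each status stays within $O(\epsilon)$ of the prior. We call a system with this last property *discreet*.

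Discretion looks far weaker than privacy. It protects only against an observer who knows nothing beyond the prior, and a discreet system may be deterministic. Differential privacy must hold at every database, against an observer who knows all the other statuses. How much welfare does the stronger requirement cost? Which beliefs can a private system induce at all?

### 1.1. Our Contributions

We assume throughout that the statuses are i.i.d. Bernoulli($p$), with $p$ known, and we protect the entire output. We obtain three results.

First, every $\epsilon$-discreet system can be made purely differentially private with parameter $C(p,\eta)\,\epsilon\log^{B}(e/\epsilon)$, where $B$ is a universal constant (Theorem 5.1). The output distribution is unchanged, and every belief update is multiplied by exactly $1-\eta$. The only general conversion we knew of is randomized response, which at privacy level $\epsilon$ multiplies the updates by $O(\epsilon)$.

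Second, we characterize the posterior means that a private system can induce (Theorem 5.2). The update must be subgaussian and bounded by $O(\epsilon)$ in each coordinate. These conditions are also sufficient, up to a constant in the first and a factor $C\log^B(e/\epsilon)$ in the second.

Third, we draw consequences for linear payoffs. A discreet, incentive compatible recommendation system can be made private against arbitrary collusion while keeping a fraction $1-\eta$ of its welfare, provided the gap between the adoption cost and $p$ also shrinks by the factor $1-\eta$ (Corollary 5.3). When all outputs are equally good ex ante, the best private welfare is determined, up to a factor $C\log^B(e/\epsilon)$, by a trade-off between an $\ell_1$ norm and a Gaussian width (Corollary 5.4).

We do not know whether the logarithmic factor is necessary. Some dependence on $\eta$ is, as Section 4 shows.

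## 2. BACKGROUND AND RELATED WORK

### 2.1. Differential Privacy

Differential privacy is due to Dwork et al. [2006]. Discretion is a form of inferential privacy. Ghosh and Kleinberg [2017] bound the inferential privacy of differentially private mechanisms, whereas we go in the opposite direction. Hardt and Talwar [2010] and Nikolov et al. [2013] give nearly optimal mechanisms for releasing linear queries under squared error, with losses polylogarithmic in the dimensions. We treat arbitrary linear decision problems, under a product prior, with no dependence on dimension.

Our construction composes many exponential mechanisms [McSherry and Talwar 2007] and charges an agent only when the realized output uses her. This accounting goes back to Gupta et al. [2010]; see also Feldman and Zrnic [2021]. By itself it does not give pure privacy. Ghazi et al. [2024] restore purity by subsampling. We need to keep almost all of the data, so we erase records rarely and penalize outputs that rely on an erased record.

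### 2.2. Information Design and Social Recommendation

Optimal private mechanisms for a single count are known [Ghosh et al. 2012; He and Mu 2014; Schmutte and Yoder 2022]. For general problems, Schmutte and Yoder [2022] and Pan et al. [2024] describe the optimum by concavification over posteriors on the whole database, which involves exponentially many privacy constraints per output. Our theorem replaces these by one two-sided constraint per agent. Machanavajjhala et al. [2011] prove lower bounds for private social recommendation when the edges are the secret.

### 2.3. Suprema of Random Processes

We use the majorizing measure theorem [Talagrand 1987] and the Bernoulli theorem [Bednorz and Latała 2014], in the fixed-law forms of Liu [2025] and Liu and Zadik [2026]. The passage from such statements to couplings by duality follows van Handel [2025]. For constant $\epsilon$, Theorem 5.2 is essentially the Bernoulli theorem. The new content is its behavior as $\epsilon\to0$.

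We also use a transport inequality of Marton [1996], a variant of the pinning idea [Montanari 2008; Raghavendra and Tan 2012], and repeated correction of residuals in the spirit of Lyubarskii and Vershynin [2010].

## 3. MODEL

STAGE I: INITIAL ADOPTION. There are $n$ existing users with independent statuses $\theta_j\in\{0,1\}$, each equal to 1 with probability $p\in(0,1)$. We write $\theta-p$ for the centered vector and $\kappa=p(1-p)$.

STAGE II: RECOMMENDATION. A *system* maps $\theta$ to a random output $X$ in a finite set $\mathcal X$. Its *belief update* is the function

$$m(x)=\mathbb E[\theta-p\mid X=x]\in\mathbb R^n,$$

defined for outputs of positive probability.

In the leading application there are $N$ newcomers, each with friends among the existing users, and $X\in\{0,1\}^N$ lists their recommendations. Newcomer $i$ earns $\bar\theta_i-c$ by adopting, where $\bar\theta_i$ is the fraction of her friends who have adopted. This is the linear case of the model of He and Mu, except that the recipients are publicly known to be non-adopters.

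(OBJECTIVE) Social welfare is $\mathbb E\sum_i X_i(\bar\theta_i-c)$.

(CONSTRAINT 1) Incentive compatibility requires, for every $i$,

$$\mathbb E[X_i(\bar\theta_i-c)]\ \ge\ 0\ \ge\ \mathbb E[(1-X_i)(\bar\theta_i-c)].\tag{IC}$$

(CONSTRAINT 2) The system is *$\epsilon$-private* if, for every $x$ and all $\theta,\theta'$ differing in one coordinate,

$$\Pr[X=x\mid\theta]\le e^\epsilon\Pr[X=x\mid\theta'].\tag{DP}$$

The constraint applies to the whole output, so it survives any collusion among recipients. A private system that maximizes welfare satisfies **IC**, since replacing a recommendation by the recipient's best reply is post-processing.

We compare **DP** with a weaker requirement. A system is *$\epsilon$-discreet* if $|m_j(x)|\le\epsilon$ for all $j$ and $x$.

## 4. A TOY EXAMPLE

Consider one newcomer with an odd number $n$ of friends, and let $p=c=1/2$. The first-best system recommends adoption when a majority has adopted, and its welfare is $\Theta(n^{-1/2})$. It is not private at any finite level. By symmetry, however, it is $\epsilon$-discreet with $\epsilon=\Theta(n^{-1/2})$.

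Now impose $\epsilon'$-privacy, where $n^{-1/2}\le\epsilon'\le1$. For $s\le1/\epsilon'$, the probabilities of a recommendation at the counts $n/2+s$ and $n/2-s$ are within a factor $e^2$. The system therefore errs with constant probability at one of them. Summing over $s$ shows that it loses a fraction $\Omega(1/(n\epsilon'^2))$ of first-best welfare. The cutoff rule of He and Mu attains this order.

For small $\eta$ and large $n$, keeping a fraction $1-\eta$ of welfare thus takes $\epsilon'$ of order $\epsilon/\sqrt\eta$. Discretion predicts the right privacy level, up to a factor that must depend on $\eta$. We will show that the same is true of every system, up to a factor polylogarithmic in $1/\epsilon$.

The restriction to posterior means matters. Announcing the parity of $\theta_1+\theta_2$ is 0-discreet, yet an $\epsilon$-private system can predict that parity only with advantage $O(\epsilon)$.

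## 5. THEORETICAL RESULTS

### 5.1. Main Results

Fix a law $\nu$ with full support on $\mathcal X$, and let $X\sim\nu$. Write $\mathcal K(\epsilon)$ for the set of belief updates of $\epsilon$-private systems with output law $\nu$, and $\mathcal K(\infty)$ for the same set without privacy. These sets are compact and convex, contain 0, and increase with $\epsilon$.

Put $R(\epsilon)=\log(e/\epsilon)$. Unless stated otherwise, constants depend only on $p$, and $C$ may change from line to line.

**THEOREM 5.1.** *There is a universal constant $B$ with the following property. For all $p,\eta\in(0,1)$ there is $C(p,\eta)$ such that, for every $n$, $\nu$ and $\epsilon\in(0,1]$, if $m$ is the belief update of an $\epsilon$-discreet system with output law $\nu$, then*

$$(1-\eta)m\in\mathcal K(\epsilon'),\qquad \epsilon'=C(p,\eta)\,\epsilon R(\epsilon)^B .$$

For a random vector $f$, let $\|f\|=(\mathbb E|f|_2^2)^{1/2}$, and let $\|f\|_\infty$ be the largest possible absolute value of a coordinate. For a function $f$ of $X$, let $\|f\|_*$ be the least $\sigma$ such that

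$$\|\mathbb E[f\mid W]\|\le\sigma\sqrt{I(X;W)}$$

for every finite random variable $W$ jointly distributed with $X$. Here $I$ is mutual information. This is a norm on mean-zero functions.

Call $f$ *$\sigma$-subgaussian* if $\mathbb Ee^{\langle y,f\rangle}\le e^{\sigma^2|y|_2^2/2}$ for all $y$. The variational formula for relative entropy then gives $|\mathbb E_\mu f|_2^2\le2\sigma^2\,\mathrm{KL}(\mu\|\nu)$ for every law $\mu$. Hence $\|f\|_*\le\sqrt2\,\sigma$.

**THEOREM 5.2.** *(i) Every $m\in\mathcal K(\infty)$ is $\frac12$-subgaussian, so $\|m\|_*\le1$. Every $m\in\mathcal K(\epsilon)$ satisfies $\|m\|_\infty\le\epsilon/4$.*

*(ii) There are $c_2,C>0$ and a universal $B$ such that $\|m\|_*\le c_2$ and $\|m\|_\infty\le\epsilon\le c_2$ imply $m\in\mathcal K(C\epsilon R(\epsilon)^B)$.*

The first claim of (i) follows from Hoeffding's lemma and Jensen's inequality. The second is the bound behind Corollary 5.2 of He and Mu: by independence, **DP** lets the log-odds of $\theta_j$ move by at most $\epsilon$. We prove (ii) and Theorem 5.1 in Section 5.5. First we give two consequences, with $\epsilon'$ as in Theorem 5.1.

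**COROLLARY 5.3.** *Suppose a recommendation system is $\epsilon$-discreet and satisfies **IC** at cost $c$. Then there is an $\epsilon'$-private system with the same joint law of recommendations which, at cost $c'=p+(1-\eta)(c-p)$, satisfies **IC** and yields $1-\eta$ times the original welfare.*

PROOF. Take the system from Theorem 5.1. For every $i$ and $x$, its value of $\mathbb E[\bar\theta_i-c'\mid X=x]$ is $1-\eta$ times the original value of $\mathbb E[\bar\theta_i-c\mid X=x]$. □

When $c=p$, the cost is unchanged. In that case, on any network whose first-best recommendations are $\epsilon$-discreet, $\epsilon'$-privacy costs at most a fraction $\eta$ of welfare.

More generally, let output $x$ yield the payoff $t_0(x)+\langle t(x),\theta-p\rangle$. Let $\mathrm{OPT}(\epsilon;t)$ be the best expected payoff of an $\epsilon$-private system. With $y$ ranging over functions $\mathcal X\to\mathbb R^n$ and $G$ a standard Gaussian vector, define

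$$\mathrm{LP}(\epsilon;t)=\min_y\ \mathbb E\max_x\big[t_0(x)+\langle t(x)-y(x),\theta-p\rangle+\epsilon|y(x)|_1\big],$$

$$\Gamma(\epsilon)=\min_y\Big\{\epsilon\max_x|y(x)|_1+\mathbb E\max_x\langle t(x)-y(x),G\rangle\Big\}.$$

**COROLLARY 5.4.** *For $\epsilon\in(0,1]$, we have $\mathrm{OPT}(\epsilon;t)\le\mathrm{LP}(\epsilon;t)$ and $\mathrm{OPT}(\epsilon';t)\ge\mathrm{LP}(\epsilon;(1-\eta)t)$. If $t_0=0$, then*

$$\frac{\Gamma(\epsilon)}{C\,R(\epsilon)^B}\le\mathrm{OPT}(\epsilon;t)\le C\,\Gamma(\epsilon).$$

PROOF. Discretion consists of the linear constraints $|\mathbb E[(\theta_j-p)1_{X=x}]|\le\epsilon\Pr[X=x]$. By linear programming duality, $\mathrm{LP}(\epsilon;t)$ is the best payoff of an $\epsilon$-discreet system. The first two claims now follow from Theorems 5.2(i) and 5.1.

Let $t_0=0$. Symmetrization and comparison with Gaussians give $\mathrm{LP}\le C\Gamma$. Conversely, at the optimal $y$, $\mathrm{LP}$ is at least $\epsilon\max_x|y(x)|_1$ and at least $\mathbb E\max_x\langle t(x)-y(x),\theta-p\rangle$. The latter is at least a constant times the same expectation with uniform signs in place of $\theta-p$. By the Bernoulli theorem, that expectation is at least a constant times

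$$\min_{y'}\Big\{\max_x|y'(x)|_1+\mathbb E\max_x\langle(t-y-y')(x),G\rangle\Big\}.$$

Hence $\mathrm{LP}\ge\Gamma/C$. Finally, apply the second claim with $\eta=1/2$ at the level $\epsilon_1=\epsilon/(CR(\epsilon)^B)$, and use $\Gamma(\epsilon_1)\ge(\epsilon_1/\epsilon)\Gamma(\epsilon)$. □

The plan for the main proofs is as follows. We reveal the output gradually, in amounts of information that grow geometrically, and use one exponential mechanism for each block of scales. This approximates the desired update in the norm $\|\cdot\|_*$. The error is then removed exactly by mixing with further private systems.

### 5.2. Approximation Scale by Scale

For a vector-valued function $t$ of $X$, let $w(t)$ be the supremum of $\mathbb E\langle t,G\rangle$ over all couplings of $X$ with a standard Gaussian vector $G$. We use three known results, whose constants are universal.

**(F1)** [Liu 2025, Theorem 3]. Let $\mathcal I(\sigma)$ be the least mutual information between two copies $T,T'$ of $t(X)$ coupled so that $\|T-T'\|\le\sigma$. Then $\int_0^\infty\sqrt{\mathcal I(\sigma)}\,d\sigma\le Cw(t)$.

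**(F2)** [Liu and Zadik 2026, Theorem 2.1]. We have $\inf_{t=t_1+t_2}\{\mathbb E|t_1|_1+w(t_2)\}\le C\sup\mathbb E\langle t,\xi\rangle$, where the supremum is over couplings of $X$ with a uniform $\xi\in\{-1,1\}^n$.

**(F3)** [Marton 1996; Samson 2000, Theorem 1]. Let $\mu$ be a product law on $\{0,1\}^n$ and let $\mu'$ be any law. If $\Theta,\Theta'$ have these two laws, in either order, they can be coupled so that $\sum_j\mathbb E\big[\Pr(\Theta_j\ne\Theta_j'\mid\Theta)^2\big]\le2\,\mathrm{KL}(\mu'\|\mu)$.

A *ladder* is a sequence $(W_i)_{i\in\mathbb Z}$ of finite random variables, jointly distributed with $X$, such that:

- $W_i$ determines $W_{i-1}$, and $I(X;W_i)\le4^i$;
- $W_i$ is constant for all sufficiently negative $i$;
- for all large $i$, $W_i$ is one fixed variable that determines $X$.

A random vector $\tilde f$, jointly distributed with the ladder, is *$\sigma$-small* on it if $\|\mathbb E[\tilde f\mid W_i]\|\le\sigma2^i$ for all $i$.

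**LEMMA 5.5.** *(i) For every $t$ there is a ladder such that $\mathbb E\langle t,\tilde f\rangle\le C\sigma w(t)$ whenever $\tilde f$ is $\sigma$-small on it.*

*(ii) Let $\mathcal C$ be a compact convex set of vector-valued functions of $X$. Suppose that every ladder admits a $\sigma$-small $\tilde f$ with $\mathbb E[\tilde f\mid X]\in\mathcal C$. Then some $f\in\mathcal C$ has $\|f\|_*\le C\sigma$.*

PROOF. (i) We may assume that $t$ is not constant. Let $\sigma_i$ be the least $\sigma$ with $\mathcal I(\sigma)\le4^{i-1}$, and let $U_i$ be a copy of $t(X)$ attaining it. Take the $U_i$ conditionally independent given $X$. By (F1),

$$\sum_i2^i\sigma_i\le4\int_0^\infty\sqrt{\mathcal I(\sigma)}\,d\sigma\le Cw(t).$$

Choose $i_0<i_1$ with $2^{i_0}\|t-\mathbb Et\|\le w(t)$ and $4^{i_1}\ge H(X)$. Let $W_i$ be constant for $i\le i_0$, equal to $(U_{i_0+1},\dots,U_i)$ for $i_0<i<i_1$, and equal to $(W_{i_1-1},X)$ afterwards. Conditional independence gives $I(X;W_i)\le4^i$, so this is a ladder.

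Put $t^i=\mathbb E[t\mid W_i]$. Then $\|t-t^i\|\le\sigma_i$ for $i>i_0$. A $\sigma$-small vector has mean zero, so

$$\mathbb E\langle t,\tilde f\rangle=\sum_i\mathbb E\langle t^i-t^{i-1},\mathbb E[\tilde f\mid W_i]\rangle\le\sigma\sum_i2^i\|t-t^{i-1}\|\le C\sigma w(t).$$

(ii) Let $\mathcal G$ be the closure of the set of functions $\mathbb E[G\mid X]$ arising from couplings. It is convex with support function $w$, and its members are 1-subgaussian. By (i), $\min_{f\in\mathcal C}\mathbb E\langle t,f\rangle\le C\sigma w(t)$ for every $t$. So $\mathcal C$ cannot be strictly separated from $C\sigma\mathcal G$, and the two sets meet. □

**LEMMA 5.6.** *There is $c_0\in(0,1]$ such that, for $\epsilon\le1$, the bounds $\|f\|_*\le c_0\epsilon$ and $\|f\|_\infty\le c_0\epsilon$ imply $f\in\mathcal K(\epsilon)$.*

PROOF. Suppose $\|g\|_*\le1$ and $\|g\|_\infty\le1$. By Lemma 5.5(i), $\mathbb E\langle t_1+t_2,g\rangle\le\mathbb E|t_1|_1+Cw(t_2)$. By (F2) and separation, $g/C=\mathbb E[\xi\mid X]$ for some coupling of $X$ with uniform signs.

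Generate the signs independently, with $\Pr[\xi_j=1\mid\theta]=\frac12+\frac\epsilon4(\theta_j-p)$. This is $\epsilon$-private, $\xi$ is uniform, and $\mathbb E[\theta-p\mid\xi]=\epsilon\kappa\xi/2$. Drawing $X$ from $\xi$ according to the coupling gives the update $\epsilon\kappa g/(2C)$. □

This lemma is what randomized response can achieve. Our task is to relax its requirement $\|f\|_*\le c_0\epsilon$ to a constant.

### 5.3. The Mechanism

The mechanism takes the following inputs:

- finite random variables $Z_1,Y_1,\dots,Z_K,Y_K$, each determining its predecessor, with a given joint law with $X$, called the *reference law*;
- numbers $b>0$ and $\lambda\ge1$ such that $a:=\lambda b/\kappa\le1/8$;
- *targets* $h_k\in\mathbb R^n$, where $h_k$ is a function of $Y_k$ with $\|h_k\|_\infty\le b$ and $\mathbb E[h_k\mid Z_k]=0$.

We take $Y_0$ to be constant.

**Erasure.** Once, at the start, secretly erase each status independently with probability $\pi=a^3$. Call the result $\zeta\in\{0,1,\bot\}^n$. For a real number $\tau$, define

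$$\psi(\tau,0)=0,\qquad\psi(\tau,1)=\tau,\qquad\psi(\tau,\bot)=-|\tau|/a .$$

**Round $k$.** Draw $Z_k$ from the reference law given $Y_{k-1}$, ignoring the data. The round uses a *score* $\tau_k\in\mathbb R^n$, a function of $Y_k$ specified below. For each value of $Z_k$, consider all couplings of the reference law of $Y_k$ given $Z_k$ with the current law of $\zeta$ given $Z_k$. Choose the one that maximizes

$$\mathbb E\sum_j\psi(\tau_{k,j},\zeta_j)-I(Y_k;\zeta\mid Z_k).\tag{1}$$

This is an entropic transport problem [Csiszár 1975]. By strict concavity its solution is unique and continuous in $\tau_k$. It has the form

$$\Pr[Y_k=y\mid\zeta,Z_k]\ \propto\ \alpha(y)\exp\Big(\sum_j\psi(\tau_{k,j}(y),\zeta_j)\Big),\tag{2}$$

with positive weights $\alpha(y)$ on the values $y$ compatible with $Z_k$. Draw $Y_k$ from (2).

**Output.** Draw $X$ from the reference law given $Y_K$. By construction, the transcript and $X$ together have the reference law.

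**Scores.** For a function $f$ of $Y_k$, write

$$\bar f=\mathbb E[f\mid\zeta,Z_k],\qquad P_kf=\mathbb E[\bar f\mid Y_k].$$

Then $P_k$ is a Markov operator that preserves the law of $Y_k$ and commutes with multiplication by functions of $Z_k$. Also $\mathbb E\langle f,P_kf\rangle=\|\bar f\|^2$.

Let $A_k=\{j:\sum_{l<k}|\tau_{l,j}|\le a\}$ be the set of agents still active. It is a function of $Z_k$. We choose $r_k$ and $\tau_k$ to solve

$$r_k=\frac{h_k+\lambda P_kr_k}{1+\lambda},\qquad\tau_k=\frac\lambda\kappa\,r_k1_{A_k},\tag{3}$$

where the product with $1_{A_k}$ is coordinatewise. Since $P_k$ depends continuously on $\tau_k$, Brouwer's theorem gives a solution in the cube $\|r_k\|_\infty\le b$.

By (3), $r_k$ is a convex combination of the functions $P_k^lh_k$, $l\ge0$. Hence $\|r_k\|\le\|h_k\|$ and $\mathbb E[r_k\mid Z_k]=0$. Moreover,

$$|\tau_{k,j}|\le a,\qquad\sum_k|\tau_{k,j}|\le2a,\qquad\kappa(\tau_k-P_k\tau_k)=(h_k-r_k)1_{A_k}.\tag{4}$$

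**LEMMA 5.7.** *The mechanism is $Ca\log(1/a)$-private, for any number of rounds.*

PROOF. Fix $j$, the other coordinates $\zeta_{-j}$, and a transcript. Let $Q_s$ be the probability of the transcript when $\zeta_j=s$. Let $\mathbb E_k^0$ denote expectation over the draw (2), at the transcript's value of $Z_k$, when $\zeta_j=0$. Then

$$\frac{Q_s}{Q_0}=\prod_k\frac{e^{\psi(\tau_{k,j},s)}}{\mathbb E^0_k\,e^{\psi(\tau_{k,j},s)}} .$$

Put $M=\sum_k\mathbb E^0_k|\tau_{k,j}|/a$. We have $|\log\mathbb Ee^\tau|\le2\,\mathbb E|\tau|$ when $|\tau|\le1$, and $e^{-x}\le1-x/2$ on $[0,1]$. Together with (4), these give

$$|\log(Q_1/Q_0)|\le2a(1+M),\qquad Q_\bot\ge e^{M/2-2}Q_0 .$$

When $\theta_j=s$, the transcript has probability $Q_s'=(1-\pi)Q_s+\pi Q_\bot$. So $|\log(Q_1'/Q_0')|\le2a(1+M)$. Since $a\le1/8$, we also have

$$\Big|\log\frac{Q_1'}{Q_0'}\Big|\le\frac{|Q_1-Q_0|}{\pi Q_\bot}\le\frac{2a(1+M)e^{(1+M)/4}}{\pi e^{M/2-2}}\le\frac{Ca\,e^{-M/8}}{\pi}.$$

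Use the first bound if $M\le8\log(1/\pi)$ and the second otherwise. Averaging over the other erasures and drawing $X$ both preserve the result. □

The intuition is that a transcript can leak much about $\theta_j$ only if it repeatedly passes over likely outputs that use agent $j$. Such a transcript is far better explained by her erasure.

We next compute the beliefs that the mechanism induces. Let $v_j=\zeta_j-p$ if $\zeta_j\ne\bot$ and $v_j=0$ otherwise, so that $v=\mathbb E[\theta-p\mid\zeta]$. Put

$$\Delta_k=\mathbb E[v\mid Y_k]-\mathbb E[v\mid Z_k].$$

Since $\mathbb E[v\mid Z_k]=\mathbb E[v\mid Y_{k-1}]$, the belief update of the mechanism is $\mathbb E[\sum_k\Delta_k\mid X]$.

Let $\rho$ be the prior law of $\zeta_j$, and let $\beta_{k,j}$ be its law given $(\zeta_{-j},Y_k)$. For a signed measure $\gamma$ on $\{0,1,\bot\}$, put $|\gamma|_a=|\gamma_0|+|\gamma_1|+|\gamma_\bot|/a$. Define

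$$D_k^2=\sum_j\mathbb E|\beta_{k,j}-\rho|_a^2,\qquad\delta_k=D_{k-1}+a\|\tau_k\|,\qquad\iota_k=I(Y_k;\zeta\mid Z_k).$$

Thus $D_0=0$. With $\chi_j=1_{\zeta_j=\bot}-\pi$, Jensen's inequality gives

$$\|\mathbb E[v\mid Z_k]\|\le D_{k-1},\qquad\|\mathbb E[\chi\mid Z_k]\|\le aD_{k-1}.\tag{5}$$

**LEMMA 5.8.** *(i) $D_k\le C(\delta_k+\|\tau_k-\bar\tau_k\|)$.*

*(ii) Both $\|\Delta_k-(h_k-r_k)\|$ and $\|\Delta_k-(h_k-r_k1_{A_k})\|$ are at most $C(\delta_k+\lambda^{-1}\sum_{l<k}\|\tau_l\|)$.*

*(iii) Take any coupling admissible in (1) under which the set of erased agents is independent of $Y_k$ given $Z_k$. Write $\mathbb E'$ and $I'$ for expectation and information under it. Then*

$$\iota_k+\mathbb E\big\langle\tau_k,\ \mathbb E'[v\mid Y_k]-(h_k-r_k)\big\rangle\le I'(Y_k;\zeta\mid Z_k)+C\|\tau_k\|\delta_k .$$

PROOF. We drop the index $k$ from $\tau$. Fix $j$ and condition on $(\zeta_{-j},Z_k)$. The law of $\zeta_j$ is then $\beta=\beta_{k-1,j}$. Let $\mathbb E^0$ be expectation under (2) with $\zeta_j=0$, and put

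$$\hat\tau_j=\tau_j-\mathbb E^0\tau_j,\qquad T_j=|\tau_j|+\mathbb E^0|\tau_j| .$$

Let $L_s$ be the likelihood ratio of $Y_k$ between $\zeta_j=s$ and $\zeta_j=0$. By (2), every $L_s$ lies in $[1/e,e]$, and

$$L_0=1,\qquad L_1=1+\hat\tau_j+O(aT_j),\qquad L_\bot=1+O(T_j/a).$$

In particular $\mathbb E^0|\tau_j|\le e\,\mathbb E[|\tau_j|\mid\zeta,Z_k]$, so $\|T\|\le C\|\tau\|$.

The law $\beta_{k,j}$ is the Bayes update of $\beta$ by these ratios. Let $\rho'$ be the update of $\rho$ by the same ratios. They are bounded above and below, and $\pi\le a$, so $|\beta_{k,j}-\rho'|_a\le C|\beta-\rho|_a$.

The normalizer of $\rho'$ is $1+p\hat\tau_j+O(aT_j)$. Hence

$$\rho_1'-\rho_1=\kappa\hat\tau_j+O(aT_j),\qquad\rho_0'-\rho_0=-\kappa\hat\tau_j+O(aT_j),\qquad\rho'_\bot-\pi=O(a^2T_j).$$

Combining these estimates,

$$\big|\beta_{k,j}-\rho-\kappa\hat\tau_j\,(-1,1,0)\big|_a\le C\big(|\beta-\rho|_a+aT_j\big).\tag{6}$$

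Next we replace $\hat\tau$ by $\tau-\bar\tau$. The difference $|\bar\tau_j-\mathbb E^0\tau_j|$ is at most $Ca\,\mathbb E^0|\tau_j|$ when $\zeta_j\ne\bot$, and at most $C\,\mathbb E^0|\tau_j|$ otherwise. The latter event has conditional probability at most $a^3+a|\beta-\rho|_a$. Since $\mathbb E^0|\tau_j|\le a$, its contribution to the mean square is at most $C\,\mathbb E(aT_j+|\beta-\rho|_a)^2$. Summing over $j$ gives $\|\hat\tau-(\tau-\bar\tau)\|\le C\delta_k$.

Together with (6), this proves (i). Taking conditional expectations given $Y_k$ and using (4), it also gives

$$\|\mathbb E[v\mid Y_k]-(h_k-r_k)1_{A_k}\|\le C\delta_k,\qquad\|\mathbb E[\chi\mid Y_k]\|\le Ca\delta_k .\tag{7}$$

For (ii), note that $1_{j\notin A_k}\le a^{-1}\sum_{l<k}|\tau_{l,j}|$. So the parts of $h_k$ and $r_k$ outside $A_k$ have norm at most $(b/a)\sum_{l<k}\|\tau_l\|$, and $b/a=\kappa/\lambda$. Now apply (5) and (7).

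For (iii), put $\omega_j=|\tau_j|/a+p\tau_j$, so that $\|\omega\|\le2\|\tau\|/a$. Up to a function of $Y_k$ alone, $\sum_j\psi(\tau_j,\zeta_j)$ equals $\langle\tau,v\rangle-\langle\omega,\chi\rangle$. By assumption $\mathbb E'[\chi\mid Y_k]=\mathbb E[\chi\mid Z_k]$. Optimality in (1) therefore gives

$$\iota_k+\mathbb E\langle\tau,\mathbb E'[v\mid Y_k]-\mathbb E[v\mid Y_k]\rangle\le I'(Y_k;\zeta\mid Z_k)+\mathbb E\langle\omega,\mathbb E[\chi\mid Z_k]-\mathbb E[\chi\mid Y_k]\rangle .$$

Apply (5) and (7), recalling that $\tau$ vanishes outside $A_k$. □

### 5.4. Two Uses of the Mechanism

The first use takes $\lambda=1$ and runs the mechanism repeatedly on its own residual. It reproduces an update exactly, provided the update is polylogarithmically small in $\|\cdot\|_*$.

**PROPOSITION 5.9.** *There are $c_1,C>0$ such that $\|f\|_\infty\le\epsilon\le c_1$ and $\|f\|_*\le c_1/R(\epsilon)^2$ imply $f\in\mathcal K(C\epsilon R(\epsilon)^3)$.*

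PROOF. Write $R=R(\epsilon)$. We show that, for a small enough constant $\sigma$,

$$\|m\|_*\le\sigma,\quad\|m\|_\infty\le\epsilon\le\sigma\quad\Longrightarrow\quad m/(CR^2)\in\mathcal K(C\epsilon R).\tag{8}$$

The proposition follows by applying (8) to $m=CR^2f$, with $CR^2\epsilon$ in place of $\epsilon$. Fix a ladder $(W_i)$.

*Step 1: refining the ladder.* Let

$$\Psi(V)=\|\mathbb E[m\mid V]\|^2-2\sigma^2I(X;V).$$

By hypothesis, $\Psi(V)\le-\sigma^2I(X;V)$.

As long as $W_i$ is constant, let $V_i$ be constant. Afterwards let $V_i=(V_{i-1},W_i,U_i)$, where $U_i$ is generated from $(X,V_{i-1},W_i)$ so as to maximize $\Psi(V_i)$. A finite maximizer exists by Carathéodory's theorem, because $\Psi$ is the average of a continuous function of the posterior of $X$. Once $W_i$ determines $X$, take $U_i$ constant.

The variables $W_i$ and $V_{i-1}$ are independent given $(X,W_{i-1})$. So $I(X;W_i\mid V_{i-1})\le I(X;W_i\mid W_{i-1})\le4^i$. Comparing $\Psi(V_i)$ with $\Psi(V_{i-1},W_i)$ gives

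$$I(X;V_i)\le2\big(I(X;V_{i-1})+4^i\big).$$

By induction, $I(X;V_i)\le4^{i+1}$. Maximality also gives, for every finite $U$,

$$\|\mathbb E[m\mid V_i,U]-\mathbb E[m\mid V_i]\|^2\le2\sigma^2I(X;U\mid V_i).\tag{9}$$

*Step 2: the runs.* Let $J=\lceil\log_2(1/\epsilon)\rceil$. Fix a residue class modulo $J$, and let $i_1<\dots<i_K$ be consecutive members of it spanning the range where the ladder changes. Put

$$u_k=2^{i_k},\qquad Z_k=V_{i_k},\qquad Y_k=V_{i_k+1},\qquad\lambda=1,\qquad b=2\epsilon .$$

We construct $2J$ instances of the mechanism, which we call runs. The first has targets $\mathbb E[m\mid Y_k]-\mathbb E[m\mid Z_k]$, whose norms are at most $4\sigma u_k\le u_k$. Each later run takes as its targets the residuals $r_k$ of the preceding run.

In every run $\|r_k\|\le\|h_k\|\le u_k$, so $\|\tau_k\|\le u_k/\kappa$. Also $u_{k-1}\le\epsilon u_k$. For small $\epsilon$, Lemma 5.8(i) gives $D_k\le Cu_k$ by induction. Hence $\delta_k\le C\epsilon u_k$, and Lemma 5.8(ii) gives

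$$\|\Delta_k-(h_k-r_k)\|\le C\epsilon u_k .\tag{10}$$

*Step 3: the residuals contract.* Call a function $g$ of $Y_k$ *stable* if

$$\|\mathbb E[g\mid Z_k,U]\|^2\le2\sigma^2I(Y_k;U\mid Z_k)$$

for every finite $U$ jointly distributed with $Y_k$. The stable functions form a closed convex set. The first target is stable, by (9) applied with $U$ independent of $X$ given $Y_k$.

If $g$ is stable, then so is $P_kg$. To see this, take one step of the Markov chain $P_k$ from $Y_k$ to $Y'$, independently of $U$ given $Y_k$. Then $Y'$ has the law of $Y_k$ and the same value of $Z_k$. Moreover $\mathbb E[P_kg\mid Z_k,U]=\mathbb E[g(Y')\mid Z_k,U]$ and $I(Y';U\mid Z_k)\le I(Y_k;U\mid Z_k)$. It follows that all targets and residuals are stable.

Apply Lemma 5.8(iii) to the conditionally independent coupling. By (4) and (5), it gives $\iota_k\le C\|r_k\|(\|r_k\|+\epsilon u_k)$. Now (3) and stability with $U=\zeta$ give

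$$2\|r_k\|^2=\mathbb E\langle r_k,h_k\rangle+\|\bar r_k\|^2\le\|r_k\|\,\|h_k\|+C\sigma^2\|r_k\|(\|r_k\|+\epsilon u_k).$$

Choose $\sigma$ so that $C\sigma^2\le1/2$. Then $\|r_k\|\le\frac23\|h_k\|+\frac13\epsilon u_k$. After $2J$ runs, the residual has norm at most $2\epsilon u_k$.

*Step 4: summing up.* Let $\tilde f$ be $m$ minus the sum of all the $\Delta_k$, over all residue classes and all runs. There are $2J^2$ runs in total.

By (10) and Step 3, $\tilde f=\sum_ig_i$, where $g_i$ is a function of $V_{i+1}$ with $\mathbb E[g_i\mid V_i]=0$ and $\|g_i\|\le C\epsilon J2^i$. Since $V_i$ determines $W_i$, the vector $\tilde f$ is $C\epsilon J$-small on the ladder. By Lemma 5.7,

$$\mathbb E[\tilde f\mid X]\in m-2J^2\,\mathcal K(C\epsilon R).$$

The ladder was arbitrary. Lemma 5.5(ii) therefore yields $m/(2J^2)=m'+g$ with $m'\in\mathcal K(C\epsilon R)$ and $\|g\|_*\le C\epsilon$. Theorem 5.2(i) gives $\|g\|_\infty\le C\epsilon R$. So $g\in\mathcal K(C\epsilon R)$ by Lemma 5.6. Averaging $m'$ and $g$ proves (8). □

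The second use takes $\lambda$ large and imitates a given system. It loses very little, but it leaves an error. The important point is that the main part of the error has coordinates only a constant factor larger than $\epsilon$.

**PROPOSITION 5.10.** *There are constants $C_1,c_3>0$ with the following property. Let $J\ge2$ and $d\ge1$ be integers with $4^d\ge C_1J$, and put $\lambda=4^{(J-1)d}$. Suppose that $m\in\mathcal K(\infty)$ and $\|m\|_\infty\le\epsilon\le c_32^{-d}\lambda^{-2}$. Then*

$$(1-1/J)^2m=m'+r+f,$$

*where $m'\in\mathcal K(C\lambda\epsilon R(\epsilon))$ and*

$$\|r\|_*\le C/J,\qquad\|r\|_\infty\le4\epsilon,\qquad\|f\|_*\le C2^{-d},\qquad\|f\|_\infty\le C\lambda\epsilon R(\epsilon).$$

PROOF. Fix a ladder. The multiples of $d$ fall into $J$ residue classes modulo $Jd$. Fix one class, and let $i_1<\dots<i_K$ be consecutive members of it spanning the range where the ladder changes. Put $u_k=2^{i_k}$. Run the mechanism with $b=2\epsilon$ and

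$$Z_k=W_{i_k},\qquad Y_k=W_{i_k+(J-1)d},\qquad h_k=(1-1/J)\big(\mathbb E[m\mid Y_k]-\mathbb E[m\mid Z_k]\big).$$

These choices give

$$I(X;Z_k)\le u_k^2,\qquad I(X;Y_k)\le\lambda u_k^2,\qquad u_{k+1}^2=4^d\lambda u_k^2,\qquad a\lambda\le(2c_3/\kappa)2^{-d}.$$

We prove by induction that

$$I(\zeta;Z_k)+D_{k-1}^2\le u_k^2 .\tag{11}$$

For $k=1$, the left side is zero. Assume (11) for $k$.

*Step 1: a competing coupling.* Since $m\in\mathcal K(\infty)$, there is a vector $\theta^\circ$ with the prior law and $\mathbb E[\theta^\circ-p\mid X]=m$. Take it independent of the ladder given $X$.

Conditionally on $Z_k$, build a coupling as follows. Draw $(Y_k,\theta^\circ)$ from this joint law. Independently, draw the erased set $\mathcal E$ from its conditional law in the mechanism. Use (F3) to pass from $\theta^\circ$ to a vector with the prior law. Use (F3) again to pass from that vector to a $\theta$ having the mechanism's conditional law given $(Z_k,\mathcal E)$. Finally, form $\zeta$ from $(\theta,\mathcal E)$.

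This coupling satisfies the hypothesis of Lemma 5.8(iii). By data processing,

$$I'(Y_k;\zeta\mid Z_k)\le I(Y_k;\theta^\circ\mid Z_k)\le\lambda u_k^2 .$$

Let $g_j=\Pr{}'[\theta_j\ne\theta^\circ_j\mid Y_k]$. The two relative entropies in (F3) average to $I(\theta^\circ;Z_k)\le u_k^2$ and to $I(\theta;Z_k,\mathcal E)\le I(\zeta;Z_k)\le u_k^2$, the latter computed in the mechanism. Hence $\|g\|\le Cu_k$.

The quantity $\mathbb E'[v_j\mid Y_k]$ is within $g_j$ of $\mathbb E[m_j\mid Y_k]\,(1-\pi-\mathbb E[\chi_j\mid Z_k])$. We have $\|m\|_*\le1$ and $\pi\sqrt\lambda\le1$. So (5) and (11) give

$$\|\mathbb E'[v\mid Y_k]-\mathbb E[m\mid Y_k]\|\le Cu_k .$$

*Step 2: the scores are small.* We have $\|\mathbb E[m\mid Z_k]\|\le u_k$ and

$$\mathbb E[m\mid Y_k]-(h_k-r_k)=\frac{h_k-r_k}{J-1}+\frac{J\,r_k}{J-1}+\mathbb E[m\mid Z_k].$$

By (3) and (4),

$$\mathbb E\langle\tau_k,h_k-r_k\rangle=\kappa\|\tau_k-\bar\tau_k\|^2,\qquad\mathbb E\langle\tau_k,r_k\rangle=\frac\kappa\lambda\|\tau_k\|^2 .$$

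Lemma 5.8(iii) therefore gives

$$\iota_k+\frac\kappa J\|\tau_k-\bar\tau_k\|^2+\frac\kappa\lambda\|\tau_k\|^2\le\lambda u_k^2+C\|\tau_k\|\,(u_k+a\|\tau_k\|).$$

For small $c_3$, the term $Ca\|\tau_k\|^2$ can be absorbed on the left. It follows that

$$\iota_k\le C\lambda u_k^2,\qquad\|\tau_k-\bar\tau_k\|^2\le CJ\lambda u_k^2,\qquad\|\tau_k\|\le C\lambda u_k .$$

Since $I(\zeta;Z_{k+1})=I(\zeta;Z_k)+\iota_k$, Lemma 5.8(i) yields

$$I(\zeta;Z_{k+1})+D_k^2\le CJ\lambda u_k^2=CJ4^{-d}u_{k+1}^2 .$$

This closes the induction when $C_1$ is large. It also shows that $\delta_k\le C\sqrt J\,2^{-d}u_k$ for every $k$.

Put $f_k=h_k-r_k1_{A_k}-\Delta_k$. By (3) and Lemma 5.8(ii),

$$\|r_k1_{A_k}\|\le Cu_k,\qquad\|f_k\|\le C\sqrt J\,2^{-d}u_k .\tag{12}$$

*Step 3: averaging over the classes.* Let $\tilde r$ and $\tilde f$ be the averages over the $J$ classes of $\sum_kr_k1_{A_k}$ and $\sum_kf_k$. By (4), $\|\tilde r\|_\infty\le2b=4\epsilon$.

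Each summand has mean zero given $Z_k$, so only terms with $i_k<i$ survive conditioning on $W_i$. Each multiple of $d$ belongs to exactly one class. So (12) shows that $\tilde r$ is $(C/J)$-small and that $\tilde f$ is $C2^{-d}$-small.

Each interval between consecutive multiples of $d$ is covered by the targets of exactly $J-1$ classes. The average of $\sum_kh_k$ is therefore $(1-1/J)^2m$. By Lemma 5.7, the conditional expectation of $(J\tilde r,2^d\tilde f)$ given $X$ lies in the compact convex set

$$\big\{(Jr,2^df):\ \|r\|_\infty\le4\epsilon,\ \ (1-1/J)^2m-r-f\in\mathcal K(C\lambda\epsilon R(\epsilon))\big\}.$$

Lemma 5.5(ii), applied in $\mathbb R^{2n}$, gives the decomposition. The bound on $\|f\|_\infty$ follows from Theorem 5.2(i). □

### 5.5. Proofs of the Main Results

PROOF OF THEOREM 5.2(ii). It suffices to treat $p=1/2$. Indeed, the randomization in Lemma 5.6, with parameter 1, turns each status separately into a uniform bit. A system that is $\epsilon$-private in these bits is $\epsilon$-private in $\theta$, and its belief update is multiplied by $\kappa$. So let $p=1/2$, in which case all constants are universal. Write $R=R(\epsilon)$.

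Take $c_2=c_0/12$ and $m_0=12m$. By Lemma 5.6, $m_0\in\mathcal K(1)$. This settles the case where $\epsilon$ exceeds any fixed constant, so assume that $\epsilon$ is small.

Let $C_2\ge4$ be a constant for which $\|r\|_*\le C_2/J$ in Proposition 5.10. Write $\gamma=(1-1/J)^2\ge1/4$, and fix $J$ so large that

$$\vartheta:=\frac{C_2}{c_0J\gamma}\le\frac12 .$$

Let $d$ be the least integer with $2^d\ge C_3R^2$, for a large constant $C_3$. Then $\lambda$ and $J^d$ are at most a fixed power of $R$. For small $\epsilon$, Proposition 5.10 therefore applies with any coordinate bound up to $12J^d\epsilon$.

Suppose that $m_l\in\mathcal K(\infty)$ and $\|m_l\|_\infty\le12J^l\epsilon$, where $l<d$. Decompose $\gamma m_l=m_l'+r+f_l$ by Proposition 5.10, and put $m_{l+1}=(c_0J/C_2)\,r$. Then $\|m_{l+1}\|_*\le c_0$ and $\|m_{l+1}\|_\infty\le12J^{l+1}\epsilon\le c_0$. So $m_{l+1}\in\mathcal K(\infty)$ by Lemma 5.6, and we can repeat.

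Since $r=\vartheta\gamma m_{l+1}$, after $d$ steps we obtain

$$\gamma m_0=\sum_{l<d}\vartheta^lm_l'+f,\qquad f=\sum_{l<d}\vartheta^lf_l+\vartheta^d\gamma m_d .$$

For a universal $B'$, every $m_l'$ lies in $\mathcal K(\epsilon R^{B'})$, and $\|f\|_\infty\le\epsilon R^{B'}$. Also $\|f\|_*\le C2^{-d}\le c_1/R^2$ when $C_3$ is large. Proposition 5.9 gives $f\in\mathcal K(C\epsilon R^{B'+3})$.

The coefficients of the $m_l'$ and of $f$ sum to at most 3. By convexity, $\gamma m_0/3=4\gamma m$ lies in $\mathcal K(C\epsilon R^{B'+3})$. Since $4\gamma\ge1$, so does $m$. □

PROOF OF THEOREM 5.1. Let $J\ge4/\eta$, and choose $d$ with $2^d\ge J$ and $4^d\ge C_1J$. For small enough $\epsilon$, Proposition 5.10 gives

$$(1-1/J)^2m=m'+g,$$

where $m'\in\mathcal K(C\lambda\epsilon R(\epsilon))$, $\|g\|_*\le C/J$ and $\|g\|_\infty\le C\lambda\epsilon R(\epsilon)$.

Take $J$ large enough, in terms of $p$ and $\eta$, that $\|2g/\eta\|_*\le c_2$. For $\epsilon$ below some $\epsilon_0(p,\eta)$, Theorem 5.2(ii) then places $2g/\eta$ in $\mathcal K(\epsilon')$, with the exponent $B$ increased by one. By convexity,

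$$\frac{(1-1/J)^2}{1+\eta/2}\,m=\frac{m'+(\eta/2)(2g/\eta)}{1+\eta/2}\in\mathcal K(\epsilon').$$

The coefficient of $m$ is at least $1-\eta$, and $0\in\mathcal K(\epsilon')$. So $(1-\eta)m\in\mathcal K(\epsilon')$.

If instead $\epsilon\ge\epsilon_0(p,\eta)$, redraw each status from the prior with probability $\eta$, and run the original system on the result. This preserves the output law and gives the update $(1-\eta)m$. Its privacy parameter is at most $\log\frac1{\eta\min(p,1-p)}$, which is at most $C(p,\eta)\,\epsilon$. □
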